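# Sequential Predictive Conformal Inference without Stationarity or Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

The SPCI method of Xu and Xie (2023) builds prediction intervals by fitting a quantile random forest to past residuals. Their main theorem states that its conditional coverage converges to the nominal level. We prove a finite-sample version with the optimal rate, for residuals that need not be stationary, mixing or ergodic. Suppose the residuals are bounded, and that their distribution function given the past is time-invariant, continuous, and Lipschitz in the last $w$ residuals. Then SPCI with suitably constrained data-dependent trees has expected conditional coverage error $O(T^{-1/(w+2)})$, at every fixed time and from every initial state. This rate is minimax optimal. The result also bounds the interval width and extends to geometrically fading memory. The Lipschitz condition can hardly be weakened: under a modulus of continuity of order $\delta\log^2(1/\delta)$, no method improves on a trivial interval in the worst case, at any sample size. The main tool is a bound on the information that a Lipschitz process can carry through time.

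## 1 Introduction

A forecaster who issues a prediction interval needs it to be accurate today, given what has happened so far. SPCI pursues this goal by regressing the quantiles of the next residual on the last $w$ residuals. It can succeed only if the current pattern of residuals resembles patterns in the training window. Existing analyses secure this through stationarity and weak dependence, or assume it directly. Such conditions are hard to verify. They also give no useful bound when the series can enter a new regime on a time scale comparable to the window.

We show that they are unnecessary. The Lipschitz condition that Xu and Xie use to control bias also makes the present resemble the past, at every fixed time. Our contributions are as follows.

- For forests with arbitrary data-dependent splits, we bound the conditional coverage error in terms of observable leaf statistics (Proposition 1).
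- For a class of data-dependent forests, we prove the rate $T^{-1/(w+2)}$ with no logarithmic factor (Theorem 1). Coverage is conditional on the whole past and uniform over significance levels, and it comes with a bound on width. We assume no stationarity, mixing, irreducibility or density.
- We prove that this rate is optimal. We also prove that uniform consistency is impossible over Hölder classes of any exponent below one, once the Hölder constant is large enough (Theorem 2).

### 1.1 Literature review

Online conformal methods control the long-run frequency of errors on arbitrary sequences (Gibbs and Candès, 2021). Liang, Ren and Chen (2026) study cumulative training-conditional error. These criteria aggregate over time, so they do not control a specified forecast.

Conditional guarantees for a specified forecast have relied on assumptions about dependence. Lee, Xu and Xie (2025) analyze kernel weights under strong mixing. Dai, Wu and Politis (2026) prove asymptotic validity for Markov processes that are mixing or $m$-approximable. Zhai, Cheng and Wu (2026) work with stationary processes driven by i.i.d. innovations.

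Two recent papers are closest to ours. He and Yang (2026) give finite-sample conditional coverage bounds for kernel calibration. They assume strict stationarity, polynomial $\beta$-mixing and a covariate density bounded below. They allow Hölder smoothness, exogenous covariates and multi-step forecasts. Han and Lin (2026) impose no named mixing condition, but take uniform local concentration and shrinking neighborhoods as hypotheses. In our model, the analogous properties are conclusions.

Quantile random forests (QRF) are due to Meinshausen (2006). Wager and Walther (2015) prove concentration uniformly over data-dependent leaves. Davis and Nielsen (2020) and Shiraishi, Nakamura and Shibuki (2022) study forests on mixing autoregressions.

### 1.2 Connection with related works

Xu and Xie assume a covariance condition, forest weights of order $1/T$, a Lipschitz conditional distribution function, and continuity and strict monotonicity of that function. Their proof treats the weights as fixed. It takes the shrinkage of leaves from a lemma of Meinshausen, which concerns independent features on a cube with a positive density. Their conclusion has no rate. We allow for the dependence of the weights on the data, prove that the leaves shrink, and obtain the exact rate.

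Proposition 3 is a continuous-state counterpart of a result of Norris, Peres and Zhai (2017): an $n$-state Markov chain visits a new state at time $t$ with probability at most $n^2/t$. We borrow their idea of averaging over a restart time. Their argument sums over states, and Proposition 2 replaces that step.

Several other ingredients are known. The change of variables in Proposition 2 is Minty's (1962) parametrization of a monotone graph. Bounding selection bias through information follows Russo and Zou (2016). Balancing a bandwidth against an observed count, without mixing, appears in Delattre and Gaïffas (2011). Theorem 2(a) uses Assouad's method (Tsybakov, 2009).

## 2 Problem setup

We observe $(X_t,Y_t)$, $t\ge1$, and have a point predictor $\hat f$ with residuals $\epsilon_t=Y_t-\hat f(X_t)$. The residuals lie in a known bounded interval, which we normalize to $[0,1]$. Write

$$H_t=(\epsilon_{t-1},\epsilon_{t-2},\dots)\in\mathcal X:=[0,1]^{\mathbb N}.$$

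The initial history $H_1$ is arbitrary, and the algorithm does not use it. Let $(\mathcal F_t)$ be a filtration such that $\mathcal F_{t-1}$ contains $H_t$, the past data, the feature $X_t$ and the algorithm's random seed.

For an interval $\widehat C$ issued for $Y_{T+1}$, define the conditional coverage error

$$\operatorname{err}_\alpha=\big|\mathbb P(Y_{T+1}\in\widehat C\mid\mathcal F_T)-(1-\alpha)\big|.$$

By Jensen's inequality, a bound on $\mathbb E\operatorname{err}_\alpha$ also bounds the expected error of coverage conditional on $X_{T+1}$ alone, which is the criterion of Xu and Xie.

Let $\mathcal L(p)$ be the length of the shortest interval with probability at least $p$ given $\mathcal F_T$, and set $\mathcal L(p)=1$ for $p>1$.

We state all results at time $T+1$. Since $H_1$ is arbitrary, the upper bounds hold at every later time for a sliding window of $T$ residuals.

## 3 Algorithms

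### 3.1 SPCI with a quantile random forest

Fix $1\le w<T$ and let $\tilde X_t=(\epsilon_{t-1},\dots,\epsilon_{t-w})$. The training pairs are $(\tilde X_t,\epsilon_t)$ for $w<t\le T$, and the query is $\tilde X_{T+1}$. For a box $A\subset[0,1]^w$, let $N(A)$ be the number of training features in $A$, and let $\ell(A)$ be its longest side.

Each of $K$ trees supplies a box $A_k\ni\tilde X_{T+1}$ with $N(A_k)\ge1$, called its leaf. The QRF estimate is

$$\omega_t=\frac1K\sum_{k=1}^K\frac{\mathbf 1(\tilde X_t\in A_k)}{N(A_k)},\qquad \widehat F(z)=\sum_{w<t\le T}\omega_t\mathbf 1(\epsilon_t\le z).$$

With $\widehat Q(p)=\min\{z\in[0,1]:\widehat F(z)\ge p\}$, SPCI outputs

$$\widehat C=\hat f(X_{T+1})+[\widehat Q(\hat\beta),\ \widehat Q(1-\alpha+\hat\beta)],\tag{1}$$

where $\hat\beta\in[0,\alpha]$ minimizes the width.

### 3.2 Proposed regular trees

For the sharp rate, we restrict where a tree may cut and when it stops. A dyadic cube has side $2^{-j}$ for some $j\ge0$ and belongs to the usual partition of $[0,1]^w$ at that scale. Fix $\rho\ge2$ and put $h=T^{-1/(w+2)}$.

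**Algorithm 1 (leaf of a $\rho$-regular tree).** Start from $A=[0,1]^w$.

1. If $\ell(A)\le h$, return $A$.
2. Split $A$ into two boxes, both of which are unions of dyadic cubes of a common side $\sigma\ge\ell(A)/\rho$. Let $A'$ be the child containing the query.
3. If $N(A')\ell(A')^2<1$, return $A$. Otherwise set $A=A'$ and go to step 1.

An admissible split always exists: cut along the grid inherited from the previous split, or halve $A$ if it is a single cube. The choice among admissible splits may be any $\mathcal F_T$-measurable rule, such as the CART criterion or the pinball loss. No sample splitting is needed.

## 4 Theory

We use two assumptions. All proofs are in Appendix A.

**Assumption 1.** There are atomless distribution functions $F(\cdot\mid x)$ on $[0,1]$, $x\in\mathcal X$, such that $\mathbb P(\epsilon_t\le z\mid\mathcal F_{t-1})=F(z\mid H_t)$ for all $t\ge1$.

**Assumption 2.** There are $L\ge1$, $\lambda\in(0,1)$ and $0\le L_j\le L\lambda^{j-1}$ such that

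$$\sup_z|F(z\mid x)-F(z\mid x')|\le\sum_{j\ge1}L_j|x_j-x_j'|.$$

We say that the residuals have *memory $w$* if $L_j=0$ for $j>w$. We equip $\mathcal X$ with the metric $d(x,x')=\sum_j\lambda^{j-1}|x_j-x_j'|$.

- With memory $w$, Assumption 2 is the Lipschitz assumption of Xu and Xie.
- Xu and Xie define a time-invariant $F$ by conditioning on the last $w$ residuals only. They then compute coverage by evaluating $F$ at endpoints that depend on the whole past. Assumption 1 makes explicit the condition that justifies this step. With memory $w$, it makes their covariance condition automatic, because the variables $F(\epsilon_t\mid H_t)$ are i.i.d.
- The assumptions give no mixing bound. For example, let the residuals be uniform on $[0,1/3]$ until they switch permanently, with probability $p$ per step, to being uniform on $[2/3,1]$. Linear interpolation gives $L_1\le3$ for every $p$, including $p=0$ and $p=1/T$.

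Coverage and width are both controlled by

$$\eta=\sup_z|\widehat F(z)-F(z\mid H_{T+1})|.$$

**Lemma 1.** Under Assumption 1, the interval (1) satisfies, for all $\alpha\in(0,1)$,

$$\operatorname{err}_\alpha\le2\eta,\qquad \mathcal L(1-\alpha-2\eta)\le|\widehat C|\le\mathcal L(1-\alpha+3\eta).$$

### 4.1 Under arbitrary splitting

**Proposition 1.** Suppose Assumptions 1 and 2 hold with memory $w$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every forest satisfies

$$\eta\le L\sum_t\omega_t\|\tilde X_t-\tilde X_{T+1}\|_1+\frac{Cw}{K}\sum_{k=1}^K\sqrt{\frac{\log(2wLT/\delta)}{N(A_k)}},$$

where $C$ is an absolute constant.

Thus unmodified SPCI is conditionally valid in the limit whenever its leaves shrink and contain many more than $\log T$ points. The harder question is whether such leaves exist at the given time $T+1$.

### 4.2 Beyond stationarity and mixing

Our process may remember its initial state forever. The next result shows that it cannot remember much of it, even at exponentially fine resolution.

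**Proposition 2 (Decoupling).** Under Assumptions 1 and 2, there are $r\in(0,1)$ and $C_0,C<\infty$, depending only on $(L,\lambda)$, with the following property. For all $t,m\ge1$ there is a random element $\widehat H$ of a fixed finite subset of $\mathcal X$ such that

$$d(\widehat H,H_{t+2m})\le C_0r^m\quad\text{almost surely}.$$

Moreover, for every family of $\mathcal F_{t-1}$-measurable variables $\Phi(x)\in[0,1]$, $x\in\mathcal X$, and every integer $M\ge16$,

$$\mathbb E\,\Phi(\widehat H)\le\theta_M+M\sup_x\mathbb E\,\Phi(x),\qquad\theta_M=C\,\frac{\log\log M}{\log M}.$$

The proof writes the process as a contraction driven by variables with bounded conditional densities. These variables are dependent, but we can bound the information carried by their binary digits.

We use Proposition 2 twice. It controls the bias caused by the query selecting its own leaf. It also shows that the query rarely lands in a sparsely visited region.

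**Proposition 3 (Sparse cells).** Let $\square_\sigma$ be the dyadic cube of side $\sigma$ containing $\tilde X_{T+1}$. Under Assumptions 1 and 2, for every integer $n\ge1$,

$$\mathbb P\big(N(\square_\sigma)<n\big)\le C\,\frac{w+n\sigma^{-w}}{T},$$

where $C$ depends only on $(L,\lambda)$.

We can now state the main result.

**Theorem 1 (Finite-sample conditional coverage).** Suppose Assumptions 1 and 2 hold. For every $T>w$, every law of $H_1$ and every forest of $\rho$-regular trees,

$$\mathbb E\,\eta\le C\,T^{-1/(w+2)}+\sum_{j>w}L_j,$$

where $C$ depends only on $(L,\lambda,w,\rho)$. In particular, with memory $w$,

$$\mathbb E\sup_{\alpha\in(0,1)}\big|\mathbb P(Y_{T+1}\in\widehat C\mid\mathcal F_T)-(1-\alpha)\big|\le2C\,T^{-1/(w+2)}.$$

### 4.3 Lower bounds

For the lower bounds, take $\hat f=0$ and no exogenous features. An *interval rule* is any possibly randomized map from $(\epsilon_1,\dots,\epsilon_T)$ to an interval.

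**Theorem 2.** Fix $\alpha\in(0,1)$ and let $\alpha_0=\min(\alpha,1-\alpha)$.

(a) Fix $w$ and $L_1,\dots,L_w>0$. There is $c>0$ such that, for every $T>w$ and every interval rule, some process has $\mathbb E\operatorname{err}_\alpha\ge cT^{-1/(w+2)}$. This process satisfies Assumptions 1 and 2 with memory $w$, and its conditional densities lie in $[1/2,3/2]$.

(b) Let $\psi(\delta)=\delta\log^2(e^2/\delta)$. Consider first-order Markov processes, with arbitrary initial value, that satisfy Assumption 1 and

$$\sup_z|F(z\mid x)-F(z\mid x')|\le156\,\psi(|x-x'|),\qquad x,x'\in[0,1].$$

For every $T$ and every interval rule, the supremum of $\mathbb E\operatorname{err}_\alpha$ over this class is at least $\alpha_0$.

### 4.4 Implications of results

*The role of smoothness.* Either the empty interval or the whole range has error $\alpha_0$, so in Theorem 2(b) the data are useless in the worst case. Since $\psi(\delta)\le C_s\delta^s$ for every $s<1$, the same holds for Hölder classes with a large enough constant. Hölder smoothness suffices under mixing, as in He and Yang (2026). Without stationarity or mixing, the exponent one separates the usual nonparametric rate from the absence of any uniform guarantee.

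*Interval width.* Xu and Xie leave convergence of the width open. Suppose $\mathcal L$ is Lipschitz near $1-\alpha$, uniformly in the history. With memory $w$, Lemma 1 and Theorem 1 give

$$\mathbb E\big||\widehat C|-\mathcal L(1-\alpha)\big|=O(T^{-1/(w+2)}).$$

*Infinite memory.* The window need not capture all of the dependence. If $w\to\infty$ slowly enough with $T$, Theorem 1 gives conditional validity uniformly over all processes satisfying Assumptions 1 and 2 with given $(L,\lambda)$.

*Limitations.* The sharp rate is proved for regular trees, and the constants are large. Assumption 1 excludes a kernel that changes with time. It also excludes exogenous features that affect the residual law beyond what the residual history reveals.

## 5 Conclusions

For bounded residuals with a time-invariant Lipschitz conditional law and memory $w$, SPCI with regular trees attains the minimax conditional coverage error at each fixed time. Neither stationarity nor mixing is needed. Two questions remain: the best dependence of the constants on $L$, and the exact threshold between the moduli $\delta$ and $\delta\log^2(1/\delta)$.

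## A Proof

Throughout, $U_t=F(\epsilon_t\mid H_t)$. By Assumption 1, $U_t$ is uniform and independent of $\mathcal F_{t-1}$. We write $\operatorname{Ent}$ for Shannon entropy and $I$ for mutual information. Besides the inequalities of Doob, Azuma–Hoeffding and Pinsker, we use two standard facts.

- **Fano's inequality.** If $W$ is uniform on $M$ points, any guess of $W$ based on $Z$ is correct with probability at most $(I(W;Z)+\log2)/\log M$.
- **Massart (1990).** For i.i.d. uniform $V_i$, the variable $S_n=\sup_{u\in[0,1]}|\sum_{i\le n}(\mathbf 1(V_i\le u)-u)|$ satisfies $\mathbb P(S_n>y\sqrt n)\le2e^{-2y^2}$ for all $y>0$.

### Proof of Lemma 1

Write $F=F(\cdot\mid H_{T+1})$. We have $F(\widehat Q(p))\ge p-\eta$, and $F(z)<p+\eta$ for $0\le z<\widehat Q(p)$. Since $F$ is continuous and $F(0)=0$, it follows that $|F(\widehat Q(p))-p|\le\eta$ for all $p\in[0,1]$. This gives the coverage bound, and hence the lower bound on width.

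The upper bound is trivial if $1-\alpha+3\eta>1$. Otherwise take any $[a,b]\subset[0,1]$ with $F(b)-F(a)\ge1-\alpha+3\eta$, and put $\beta=F(a)+2\eta$. Then

$$1-\alpha+\beta\le F(b)-\eta\le\widehat F(b),$$

so $\beta\le\alpha$ and $\widehat Q(1-\alpha+\beta)\le b$. Also $\eta>0$, because $\widehat F$ has jumps. Hence $F(\widehat Q(\beta))\ge F(a)+\eta>F(a)$, so $\widehat Q(\beta)>a$. By the choice of $\hat\beta$, $|\widehat C|\le b-a$. ∎

### Proof of Proposition 1

Let $\xi=\delta/(3T^2)$. Take an $\ell_1$-net of $[0,1]^w$ with radius $\xi/L$ and at most $(wL/\xi)^w$ points. Let $\Gamma$ consist of $0$, $1$, and the quantiles of orders $\xi,2\xi,\dots$ of $F(\cdot\mid x)$ for all net points $x$. Then $\log|\Gamma|\le Cw\log(2wLT/\delta)$. Each gap between consecutive points of $\Gamma$ has mass at most $3\xi$ under every $F(\cdot\mid x)$.

Except with probability $3\xi T^2/2=\delta/2$, the residuals $\epsilon_1,\dots,\epsilon_T$ therefore lie in distinct open gaps. On this event, every box contains the same training features as one of at most $|\Gamma|^{2w}$ boxes with corners in $\Gamma^w$.

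Fix such a box, a point $z\in\Gamma$ and $n\le T$. Whether $\tilde X_t$ lies in the box is $\mathcal F_{t-1}$-measurable. By Azuma–Hoeffding, the sum of $\mathbf 1(\epsilon_t\le z)-F(z\mid H_t)$ over the first $n$ visits exceeds $\sqrt{n\Lambda/2}$ in absolute value with probability at most $2e^{-\Lambda}$. Take $\Lambda=\log(4T|\Gamma|^{2w+1}/\delta)$ and apply a union bound.

Monotonicity extends the bound on the leaf averages to all $z$, at an additional cost of $3\xi\le n^{-1/2}$. Finally, replace each $F(z\mid H_t)$ by $F(z\mid H_{T+1})$ using Assumption 2, and average over the trees. ∎

### Proof of Proposition 2

**1) A contracting representation.** Let $a=(1-\lambda)/(2L)$ and

$$\varphi_x(z)=\frac{z+aF(z\mid x)}{1+a},\qquad D_t=\varphi_{H_t}(\epsilon_t).$$

Each $\varphi_x$ is an increasing homeomorphism of $[0,1]$. If $z=\varphi_x^{-1}(s)$ and $z'=\varphi_{x'}^{-1}(s')$, monotonicity of $F(\cdot\mid x)$ gives

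$$|z-z'|\le|z+aF(z\mid x)-z'-aF(z'\mid x)|\le(1+a)|s-s'|+aL\,d(x,x').\tag{2}$$

The conditional distribution function of $D_t$, given $H_t=x$ and the past, is

$$G(s\mid x)=F(\varphi_x^{-1}(s)\mid x)=\frac{(1+a)s-\varphi_x^{-1}(s)}{a}.$$

It therefore has a density bounded by $B=(1+a)/a$. By (2), $|G(s\mid x)-G(s\mid x')|\le L\,d(x,x')$. Also $G(D_t\mid H_t)=U_t$.

We have $H_{t+1}=(\varphi_{H_t}^{-1}(D_t),H_t)$. By (2), any two trajectories satisfy

$$d(H_{t+1},H_{t+1}')\le\gamma\,d(H_t,H_t')+2|D_t-D_t'|,\qquad\gamma=\frac{1+\lambda}2<1.\tag{3}$$

Choose an integer $q\ge1$ such that $r=2^{-1/q}$ satisfies $\gamma\le r^2$. For $u\in\mathbb Z$, divide $[0,1]$ into $n_u=2^{\lfloor\max(u,0)/q\rfloor}$ equal cells, and let $[s]_u$ be the cell containing $s$. These partitions are nested. The $u$-th has at most $r^{-u}$ interior endpoints, and for $u\ge0$ its cells have length at most $2r^u$. Define

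$$Z_t^u=\big([D_{t-j}]_{u-j}\big)_{1\le j\le u},\qquad0\le u\le t-1.$$

Suppose two trajectories, with any initial histories, have the same $Z_t^u$. Iterating (3) gives

$$d(H_t,H_t')\le\frac{\gamma^u}{1-\lambda}+4\sum_{j=1}^u\gamma^{j-1}r^{u-j}\le C_0r^u,\qquad C_0=\frac1{1-\lambda}+\frac4{r(1-r)}.$$

Choose one representative history for each possible value of $Z_t^u$. This defines a function $\widehat H_t^u$ of $Z_t^u$, not depending on the initial law, such that

$$d(\widehat H_t^u,H_t)\le C_0r^u.\tag{4}$$

**2) Information gained in one step.** Fix $x^1,\dots,x^M\in\mathcal X$. Let $W$ be uniform on $\{1,\dots,M\}$, and start the process from $H_1=x^W$. Put $\mathcal G_t^u=\sigma(Z_t^u)$ for $0\le u<t$, and $\mathcal G_t^t=\sigma(W,D_1,\dots,D_{t-1})$. These $\sigma$-fields increase with $u$. Hence $I_t(u)=I(W;\mathcal G_t^u)$ increases from $I_t(0)=0$ to $I_t(t)=\log M$.

Since $Z_{t+1}^{u+1}=([D_t]_u,Z_t^u)$, the chain rule gives

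$$e_t(u):=I_{t+1}(u+1)-I_t(u)=I(W;[D_t]_u\mid\mathcal G_t^u),\qquad0\le u<t.$$

We claim that, for every integer $\kappa\ge1$,

$$\sum_{u=0}^{t-1}e_t(u)\le\kappa\log B+\frac{2LC_0}{1-r}\,r^\kappa\log M.\tag{5}$$

Fix $t$ and drop it from the subscripts. Split $e(u)$ into the contributions of the fine and the coarse digits:

$$e(u)=\underbrace{I(W;[D]_u\mid\mathcal G^u,[D]_{u-\kappa})}_{(a)}+\underbrace{I(W;[D]_{u-\kappa}\mid\mathcal G^u)}_{(b)}.$$

*Term (a).* Let $\Delta(u)=\log n_u-\operatorname{Ent}([D]_u\mid\mathcal G^t)$. Given $\mathcal G^t$, each cell has probability at most $B/n_u$, so $0\le\Delta(u)\le\log B$. Since $\mathcal G^t$ contains $\mathcal G^u$ and $\sigma(W)$,

$$(a)\le\log\frac{n_u}{n_{u-\kappa}}-\operatorname{Ent}([D]_u\mid\mathcal G^t,[D]_{u-\kappa})=\Delta(u)-\Delta(u-\kappa).$$

The sum over $u$ telescopes and is at most $\kappa\log B$.

*Term (b).* We reveal $U=U_t$, and then reveal $\mathcal G^u,\mathcal G^{u+1},\dots$ until $[D]_{u-\kappa}$ is determined. For $u\le v<t$, let $E_v$ be the event that

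$$|U-G(s\mid\widehat H^v)|\le LC_0r^v$$

for some interior endpoint $s$ of the $(u-\kappa)$-th partition. Because $U$ is uniform and independent of $\mathcal G^t$,

$$\mathbb P(E_v\mid\mathcal G^v)\le2LC_0\,r^{\kappa+v-u}.\tag{6}$$

Outside $E_v$, (4) shows that $U-G(s\mid H)$ is nonzero and has the sign of $U-G(s\mid\widehat H^v)$, for every such $s$. Since $U=G(D\mid H)$, these signs determine $[D]_{u-\kappa}$.

Let $\tau$ be the first $v\in[u,t)$ at which $E_v$ fails, with $\tau=t$ if there is none. This is a stopping time for the filtration $\mathcal G^v\vee\sigma(U)$, and $[D]_{u-\kappa}$ is almost surely determined at time $\tau$.

Let $\Sigma_v$ be the entropy of the posterior law of $W$ given $\mathcal G^v$. By independence, this posterior does not change when $U$ is also given. By concavity of entropy,

$$\iota_v=\Sigma_v-\mathbb E[\Sigma_{v+1}\mid\mathcal G^v]\ge0.$$

The variable $\iota_v$ is $\mathcal G^v$-measurable, and $\sum_{v=0}^{t-1}\mathbb E\iota_v=\log M$. Using $\{\tau>v\}\subset E_v$ and (6),

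$$(b)\le\mathbb E(\Sigma_u-\Sigma_\tau)=\sum_{v=u}^{t-1}\mathbb E[\mathbf 1(\tau>v)\iota_v]\le2LC_0r^\kappa\sum_{v=u}^{t-1}r^{v-u}\,\mathbb E\iota_v.$$

Summing over $u$ proves (5).

**3) Averaging over resolutions.** For $m<u\le2m$, telescoping gives

$$I_{2m+1}(m)\le I_{2m+1}(u)=\sum_{j=1}^ue_{2m+1-j}(u-j).$$

Sum over these $m$ values of $u$. Each $e_t(v)$ with $0\le v<t\le2m$ occurs at most once, and all are nonnegative. By (5),

$$I_{2m+1}(m)\le2\kappa\log B+\frac{4LC_0}{1-r}\,r^\kappa\log M.$$

The choice $\kappa=\lceil\log\log M/\log(1/r)\rceil$ makes the right side at most $C\log\log M$.

Let $p(z\mid x)$ be the law of $Z_{2m+1}^m$ when $H_1=x$. Fano's inequality yields

$$\sum_z\max_{i\le M}p(z\mid x^i)\le M\theta_M\qquad\text{for all }x^1,\dots,x^M.\tag{7}$$

**4) Decoupling.** Return to the process and the time $t$ in the statement. Let $Z$ be the variable $Z_{2m+1}^m$ for the process restarted at time $t$. Let $x_z$ be the representative of the value $z$, and set $\widehat H=x_Z$. The distance bound is (4). Given $\mathcal F_{t-1}$, the law of $Z$ is $p(\cdot\mid H_t)$.

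Take $M$ independent copies $(x^i,\Phi_i)$ of $(H_t,\Phi)$. For each $z$, every index $i$ other than a chosen maximizer of $p(z\mid x^i)$ satisfies $p(z\mid x^i)\le\sum_{j\ne i}p(z\mid x^j)$. Therefore

$$\sum_i\sum_zp(z\mid x^i)\Phi_i(x_z)\le\sum_z\max_ip(z\mid x^i)+\sum_{i\ne j}\sum_zp(z\mid x^j)\Phi_i(x_z).$$

The left side has expectation $M\,\mathbb E\Phi(\widehat H)$. By (7) and independence, the right side has expectation at most $M\theta_M+M^2\sup_x\mathbb E\Phi(x)$. ∎

### Proof of Proposition 3

Put $\Lambda=w+n\sigma^{-w}$. Let $g_k(\epsilon_1,\dots,\epsilon_k)$ equal $1$ if $k<w$, or if fewer than $n$ of $\tilde X_{w+1},\dots,\tilde X_k$ lie in the $\sigma$-cube of $\tilde X_{k+1}$. Otherwise let it equal $0$. Define

$$\Phi_k(x)=\mathbb E[g_k\mid H_1=x],\qquad\bar\Phi_k=\sup_x\Phi_k(x).$$

We must bound $\bar\Phi_T$. The functions $\Phi_k$ have three properties.

(i) Discarding $\epsilon_1$ can only reduce the count, so $\Phi_{k+1}(x)\le\mathbb E[\Phi_k(H_2)\mid H_1=x]$. In particular, $\bar\Phi_k$ is nonincreasing.

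(ii) Each cube contributes to $\sum_{k\ge w}g_k$ only at its first $n$ visits. Hence $\sum_k\Phi_k(x)\le\Lambda$.

(iii) $\Phi_k$ is Lipschitz for $d$, with constant at most $\Lambda(1+L)^k$.

To prove (iii), generate trajectories from $x$ and $x'$ by applying the conditional quantile functions to the same uniform variables. Given the past, the mean of $|\epsilon_i-\epsilon_i'|$ is

$$\int_0^1|F(z\mid H_i)-F(z\mid H_i')|\,dz\le L\,d(H_i,H_i').$$

Hence $\mathbb E\,d(H_i,H_i')\le(1+L)^{i-1}d(x,x')$. The conditional probability that a multiple of $\sigma$ separates $\epsilon_i$ from $\epsilon_i'$ is at most $\sigma^{-1}L\,d(H_i,H_i')$. If no such separation occurs for $i\le k$, the two values of $g_k$ agree. Summing over $i$ gives the Lipschitz constant $\sigma^{-1}(1+L)^k\le\Lambda(1+L)^k$.

Now choose an integer $c\ge1$ with $(1+L)^2r^c\le1/2$. Put $R=2c+2$, and choose $M\ge16$ with $\theta_M\le1/(2R)$. These constants depend only on $(L,\lambda)$.

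Fix $k\ge1$, let $m=ck$, and let $J$ be an independent uniform index in $\{k+1,\dots,2k\}$. For the process started at $x$, (i) gives

$$\Phi_{Rk}(x)\le\mathbb E\,\Phi_J(H_{Rk-J+1}).$$

Restart the process at time $2k-J+1$, which is $2m$ steps before $Rk-J+1$, and include $J$ in the initial $\sigma$-field. Apply Proposition 2 to $\Phi=\Phi_J/\bar\Phi_k$; the case $\bar\Phi_k=0$ is trivial. By (ii), $\mathbb E\Phi_J(y)\le\Lambda/k$ for each fixed $y$. By (iii), replacing the final history by $\widehat H$ costs at most

$$\Lambda(1+L)^{2k}C_0r^{ck}\le C_0\Lambda2^{-k}\le C_0\Lambda/k.$$

Thus

$$\bar\Phi_{Rk}\le\frac{\bar\Phi_k}{2R}+(M+C_0)\frac\Lambda k.$$

The numbers $b_k=k\bar\Phi_k/\Lambda$ satisfy $b_1\le1$ and $b_{Rk}\le b_k/2+R(M+C_0)$. Hence $b_{R^i}\le2R(M+C_0)$ for all $i\ge0$. Monotonicity gives $\bar\Phi_T\le2R^2(M+C_0)\Lambda/T$. ∎

### Proof of Theorem 1

By the triangle inequality, it suffices to treat one tree. Let $A^*$ be its leaf and $\ell=\ell(A^*)$. Algorithm 1 ensures that $N(A^*)\ge\ell^{-2}$. Every node has its corners on the dyadic grid whose mesh is the smallest power of $2$ exceeding $h/\rho$. We call such boxes *grid boxes*. Constants below depend on $(L,\lambda,w,\rho)$.

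**1) Size of the leaf.** Let $y\ge1$ and suppose $\ell>yh$. Then the algorithm stopped in step 3. The rejected child $A'$ contains $\square_\sigma$ for some dyadic $\sigma>yh/\rho$, and

$$N(\square_\sigma)\le N(A')<\ell(A')^{-2}\le\sigma^{-2}.$$

By Proposition 3 and $Th^{w+2}=1$,

$$\mathbb P(\ell>yh)\le\sum_{\text{dyadic }\sigma>yh/\rho}\frac{C\sigma^{-w-2}}T\le Cy^{-w-2}\le Cy^{-3}.\tag{8}$$

In particular, $\mathbb E\ell^{5/2}\le Ch^{5/2}$.

**2) Bias and noise.** If $\tilde X_t\in A^*$, then $F(\cdot\mid H_t)$ is uniformly within

$$b=\frac{L\ell}{1-\lambda}+\sum_{j>w}L_j$$

of $F(\cdot\mid H_{T+1})$. Consequently

$$\mathbf 1\big(U_t<F(z\mid H_{T+1})-b\big)\le\mathbf 1(\epsilon_t\le z)\le\mathbf 1\big(U_t\le F(z\mid H_{T+1})+b\big).$$

This gives $\eta\le b+S(A^*,T)/N(A^*)$, where

$$S(A,n)=\sup_{u\in[0,1]}\Big|\sum_{w<t\le n}\mathbf 1(\tilde X_t\in A)\big(\mathbf 1(U_t\le u)-u\big)\Big|.$$

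Let $m$ be the smallest positive integer with $C_0r^m\le\lambda^{w-1}h$, so that $m\le C\log T$. If $2m>T$, then $T$ is bounded by a constant and the theorem is trivial. Otherwise let $N_0(A)$ count the visits to $A$ at times $w<t\le T-2m$, and define the $\mathcal F_{T-2m}$-measurable variables

$$\zeta(A)=\frac{S(A,T-2m)}{\ell(A)\max\{N_0(A),\ell(A)^{-2}\}}.$$

The last $2m$ terms change $S$ by at most $2m$. Therefore

$$\eta\le b+\ell\,\zeta(A^*)+2m\ell^2.\tag{9}$$

**3) Noise in a fixed box.** Fix $A$. Visits to $A$ are predictable. Hence the values of $U_t$ at successive visits, extended by fresh uniforms if necessary, are i.i.d. uniform. Their discrepancy $S_n$ is a nonnegative submartingale, and Massart's inequality gives $\mathbb E\exp(S_n^2/n)\le3$. By Doob's inequality,

$$\mathbb P\Big(\max_{n\le\nu}S_n>y\Big)\le3e^{-y^2/\nu},\qquad\nu\ge1.$$

Put $\nu_0=\ell(A)^{-2}$. If $\zeta(A)>y$, then $\max_{n\le2^{i+1}\nu_0}S_n>y2^i\sqrt{\nu_0}$ for some $i\ge0$. For $y\ge1$, it follows that

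$$\mathbb P(\zeta(A)>y)\le3\sum_{i\ge0}e^{-2^{i-1}y^2}\le Ce^{-y^2/2}.\tag{10}$$

**4) Noise in the selected box.** Let $y\ge4$. Let $\Phi(x)$ be the indicator that some grid box contained in the $\ell_\infty$-ball of radius $(y+1)h$ around $(x_1,\dots,x_w)$ has $\zeta>y$. There are at most $(2(y+1)\rho+1)^{2w}$ such boxes. By (10),

$$\sup_x\mathbb E\Phi(x)\le Cy^{2w}e^{-y^2/2}.$$

Apply Proposition 2 with $t=T+1-2m$ and $M=\lceil e^{y^2/4}\rceil$. By the choice of $m$, the first $w$ coordinates of $\widehat H$ are each within $h$ of those of the query. Hence $\ell\le yh$ and $\zeta(A^*)>y$ together imply $\Phi(\widehat H)=1$. With (8), this gives

$$\mathbb P(\zeta(A^*)>y)\le Cy^{-3}+\theta_M+Cy^{2w}e^{-y^2/4}\le C\,\frac{\log y}{y^2}.$$

Thus $\mathbb E\zeta(A^*)^{5/3}\le C$. Hölder's inequality with exponents $5/2$ and $5/3$ gives $\mathbb E[\ell\,\zeta(A^*)]\le Ch$. We also have $\mathbb E\ell\le Ch$ and $2m\,\mathbb E\ell^2\le Ch^2\log T\le Ch$.

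Taking expectations in (9) proves the first claim. Lemma 1 gives the second. ∎

### Proof of Theorem 2

We condition on the random seed of the rule and intersect its interval with $[0,1]$.

**Part (a).** In this part, let $h=1/\lceil T^{1/(w+2)}\rceil$, and partition $[0,1]^w$ into cubes $A$ of side $h$. For a small constant $0<c_0\le\min(\alpha_0/2,L_1,\dots,L_w)$, put

$$b_A(x)=c_0\operatorname{dist}_\infty(x,\mathbb R^w\setminus A),\qquad g_1(z)=\frac{\sin2\pi z}{2\pi},\qquad g_2(z)=\frac{1-\cos2\pi z}{2\pi}.$$

For signs $s=(s_{A,1},s_{A,2})_A$, define

$$F_s(z\mid x)=z+\sum_Ab_A(x)\big(s_{A,1}g_1(z)+s_{A,2}g_2(z)\big).$$

The densities lie in $[1/2,3/2]$, and $|F_s(z\mid x)-F_s(z\mid x')|\le c_0\|x-x'\|_\infty$. So the assumptions hold. Start every process from $H_1=0$.

Fix $A$, and let $s'$ and $s''$ be obtained from $s$ by flipping $s_{A,1}$ and $s_{A,2}$, respectively. A flip changes the conditional density by at most $c_0h$, and only when $\tilde X_t\in A$. For $t>w$, this event has probability at most $(3h/2)^w$.

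Bound each conditional Kullback–Leibler divergence by the $\chi^2$ divergence. The laws of $(\epsilon_1,\dots,\epsilon_{T-w})$ before and after a flip then have divergence at most

$$2c_0^2h^2\big(w+T(3h/2)^w\big)\le2c_0^2\big(w+(3/2)^w\big).$$

For small $c_0$, Pinsker's inequality makes both total variation distances at most $1/4$. The minimum of the three densities, under $s$, $s'$ and $s''$, therefore has integral at least $1/2$.

Let $E_A$ be the event that the query lies in the concentric cube of side $h/2$ inside $A$. The last $w$ residuals have conditional density at least $2^{-w}$. Hence the minimum of the three densities of $(\epsilon_1,\dots,\epsilon_T)$ has integral at least $\frac12(h/4)^w$ over $E_A$.

On $E_A$, the number $b=b_A(\tilde X_{T+1})$ lies in $[c_0h/4,\alpha_0/4]$. Suppose the rule outputs $[z,z+v]$, and put $\gamma_i=g_i(z+v)-g_i(z)$. The coverage is

$$v+b(s_{A,1}\gamma_1+s_{A,2}\gamma_2),\qquad\text{where }\gamma_1^2+\gamma_2^2=\frac{\sin^2(\pi v)}{\pi^2}.$$

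There are two cases.

- If $|v-(1-\alpha)|\ge\alpha_0/2$, the error under $s$ is at least $\alpha_0/4\ge b$.
- Otherwise $\sin(\pi v)\ge\alpha_0$, so some $|\gamma_i|\ge\alpha_0/(\pi\sqrt2)$. Flipping that sign changes the coverage by $2b|\gamma_i|$.

In both cases, the errors under $s$, $s'$ and $s''$ sum to at least $\alpha_0b/3\ge\alpha_0c_0h/12$. Integrate over $E_A$, average over $s$, and sum over the $h^{-w}$ disjoint events $E_A$. The average risk is at least $4^{-w}\alpha_0c_0h/72$, which proves (a).

**Part (b).** We hide a countdown in the fine structure of the residuals.

A dyadic rational $p\in(0,1)$ has level $j$ if it is an odd multiple of $2^{-j}$. Give it an interval $J_p$ of length $2^{-j-1}j^{-2}$, with left endpoint $a_p=\sum_{p'<p}|J_{p'}|$. These intervals have disjoint interiors and total length $\pi^2/24<1/2$.

For $j\ge1$, let $E_j$ be the union of the middle thirds of the level-$j$ intervals. Let $E_0=[3/4,1]$. Let $\mu_j$ be the uniform law on $E_j$.

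Put $p(z)=\sup\{p:a_p<z\}$, with $\sup\emptyset=0$. Intervals $J_p$ with $p<p(z)$ lie in $[0,z]$, and those with $p>p(z)$ lie in $[z,1]$. Hence

$$|\mu_j([0,z])-p(z)|\le2^{-j},\qquad j\ge1.\tag{11}$$

For any atomless law $\nu$ on $[0,1]$, define the transition law to be $\mu_{j-1}$ on $E_j$ for $j\ge1$, and $\nu$ on $E_0$.

Let $x\in E_j$ and $x'\in E_{j'}$ with $1\le j<j'$. By (11), their transition distribution functions differ by at most $2^{2-j}$; for $j=1$ this is trivial. Moreover $|x-x'|\ge2^{-j}/(6j^2)$. Since $\psi$ is increasing on $(0,1]$,

$$\psi(|x-x'|)\ge\frac{2^{-j}(\log2)^2}{6}\ge\frac{2^{-j}}{13}.$$

The set $E_0$ is at distance at least $1/4$ from the other sets, and $\psi(1/4)>1$. So the kernel has modulus $52\psi$ on $\bigcup_jE_j$.

Extend the kernel to the closure of this set by uniform limits. Then extend it linearly across the complementary intervals, and as a constant to the left of the closure. The distribution functions remain continuous. Because $\psi(\delta)/\delta$ is decreasing, the modulus within each complementary interval is still $52\psi$. The triangle inequality gives the modulus $156\psi$ on $[0,1]$.

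Start from a fixed $\epsilon_0\in E_T$. Then $\epsilon_t\in E_{T-t}$ for $t\le T$, and the law of $(\epsilon_1,\dots,\epsilon_T)$ does not depend on $\nu$. The conditional law of $\epsilon_{T+1}$ is $\nu$.

Let $\nu$ be uniform on one of $n$ equal subintervals of $[0,1]$, chosen at random. Any interval has $\nu$-mass $0$ or $1$ for all but at most two of these choices. The average error is therefore at least $(1-2/n)\alpha_0$. Letting $n\to\infty$ proves (b). ∎
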